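# The price of ignoring the kernel: stable operator-independent regularization needs (2 − o(1)) s log(N/s) Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common response to the instability of deep learning in inverse problems is to learn only a regularizer or a denoiser, and to let the data enter through a least-squares term. We determine the limit of this approach for $s$-sparse vectors in $\mathbb R^N$ and $m$ Gaussian measurements, as $m$ and $N/s$ tend to infinity. The prior is arbitrary, provided it is chosen independently of the measurement matrix and solutions exist. Every minimizer or fixed point counts as an output. We prove that if $m\le(2-\varepsilon)s\log(N/s)$, then, with probability tending to one, any such method either fails to recover a random sparse vector or has a diverging global Lipschitz constant. For methods with bounded outputs, the instability is a change of constant size caused by a perturbation of norm at most $m^{-1/2}\log m$. The constant 2 is sharp, and is attained by the elastic net. By contrast, exact decoders with bounded Lipschitz constants exist for $m\ge\varepsilon s\log(N/s)$ if they may be built for the given matrix. The lower bound assumes no convexity, symmetry or limit on computation. For bounded methods it extends, without the sharp constant, to general model classes.

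**Keywords:** inverse problems, stability, learned regularization, plug-and-play, compressed sensing

**Mathematics Subject Classification (2020):** 65J22, 94A12, 68T07, 62J07

## 1 Introduction

Neural networks for image reconstruction can be very sensitive to small changes in their input [1]. Gottschling, Antun, Adcock and Hansen [11] traced one cause to the kernel of the sampling operator $A$. If a method recovers two distant images whose difference is nearly annihilated by $A$, then it must be unstable. They called the avoidance of this situation *kernel awareness*. They also constructed model classes on which a learned method can outperform sparse regularization, but only by becoming unstable.

Those classes are designed to contain a pair of images with almost identical measurements. This leaves open whether the trade-off is typical. Does it occur for a standard signal model and a generic operator, where no such pair exists?

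### 1.1 Accuracy and stability with a learned prior

We consider the problem of recovering $x\in\mathbb R^N$ from $y=Ax$, where $A\in\mathbb R^{m\times N}$ and $m<N$. Many current methods learn a regularizer $J$ or a denoiser $D$ from images alone. Given $A$ and $y$, they then solve

$$\min_z\ \tfrac12\|Az-y\|^2+J(z)\qquad\text{or}\qquad z=D\big(z+\tau A^\top(y-Az)\big). \tag{1.1}$$

Examples include generative priors [2] and plug-and-play methods [19]. One prior then serves for every operator. The hope is that (1.1) keeps the stability of classical regularization, while a better prior reduces the number of measurements.

For $s$-sparse vectors with $s\ll N$ and Gaussian $A$, the benchmark is $\ell^1$-minimization, whose threshold is $m\sim2s\log(N/s)$ [8]. Nonconvex priors recover such vectors from far fewer measurements. This leads to the question:

> *Can any prior, learned or otherwise, outperform sparse regularization and remain stable?*

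### 1.2 Contributions

We study *residual-driven* methods, a class defined by two axioms in §2. It contains the solution maps of (1.1) whenever solutions exist. Throughout, $A$ is Gaussian and the method is chosen independently of $A$. Stability refers to pairs of nearby data vectors, which need not be noiseless. The sparse results are asymptotic, with $m\to\infty$ and $N/s\to\infty$.

- (i) **Outperforming sparse regularization typically causes instability.** Let $m\le(2-\varepsilon)s\log(N/s)$. With probability tending to one, a residual-driven method either has relative error above $1-\varepsilon$ on a random sparse vector, or has Lipschitz constant above $\min\{m^{1/5},(N/s)^c\}$, where $c=c(\varepsilon)>0$ (Theorem 3.1).
- (ii) **The artefacts are large.** If the outputs are bounded, the second alternative becomes a change of constant size under a perturbation of norm at most $m^{-1/2}\log m$. If the method is accurate and continuous with a few measurements fewer, exponentially small perturbations suffice, with probability close to one.
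- (iii) **The threshold is sharp.** For $m\ge(2+\varepsilon)s\log(N/s)$, the elastic net attains any fixed accuracy with a bounded Lipschitz constant (Proposition 4.1).
- (iv) **Kernel awareness does not prevent this instability.** For $m\ge\varepsilon s\log(N/s)$, differences of sparse vectors typically stay away from the kernel, and an exact decoder with a bounded Lipschitz constant exists (Proposition 4.2). Below the threshold, no residual-driven method produces such a decoder.
- (v) **The obstruction is not special to sparsity.** A bounded residual-driven method that stably recovers $K$ well-separated points of a ball needs $m\gtrsim\log K$, for $m$ large (Theorem 3.3).

The new results are the lower bounds (i), (ii) and (v). The two propositions follow from standard arguments and show what the lower bounds mean.

### 1.3 Related work

The closest lower bounds concern convex penalties. Celentano and Montanari [4] bound the error of convex regularized least squares for Gaussian designs with proportional dimensions. Tan, Yang and Rush [17] treat right-rotationally invariant designs. Traonmilin, Gribonval and Vaiter [18] show that $\ell^1$ is an optimal convex regularizer under criteria based on restricted isometry. Here convexity is replaced by stability, the property one actually asks of the method. Our theorems do not contain these results, which address other regimes and criteria.

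Gamarnik and Zadik [10] study an overlap gap for one particular objective, least squares over sparse vectors, and locate its onset up to a constant factor. Proposition 5.4 below is a gap statement in the same spirit. It applies to every residual-driven method and gives the sharp constant.

Yu and Zadik [21] derive lower bounds for all noise-stable estimators from jumps in the minimum mean-squared error. An argument that covers all decoders cannot prove (i), because Lipschitz decoders exist below our threshold. The construction of such decoders by Kirszbraun's theorem appears in [6, 20].

The proof borrows several ideas. Axiom (R2) abstracts the leaving-out-one lemma of Craven and Wahba [7]. The link between sparse regression and negatively spiked covariance models appears in the work of Brennan and Bresler [3]. We use the second moment method for spiked matrices as in [16]. Lemma 5.6(ii) is a tail-bound version of the impossibility half of the all-or-nothing phenomenon [15].

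### 1.4 Summary and outlook

In the setting above, sparse regularization is asymptotically optimal among stable residual-driven methods. A stable method that does better has to use the particular operator in some further way.

The theorems do not cover networks trained for the realized matrix, priors retuned to it, or algorithms that use it to choose among several fixed points. The proof also relies on $A$ being Gaussian. Fourier sampling remains open, as does the exact threshold when $s$ is proportional to $N$.

### 1.5 Outline

Section 2 defines the class of methods. Section 3 states the lower bounds, and §4 the complementary upper bounds. All proofs are in §5.

## 2 Residual-driven methods

We write $\|\cdot\|$ for the Euclidean norm. A *Gaussian matrix* is an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries.

**Definition 2.1 (Residual-driven method).** A *residual-driven method* assigns a nonempty set $\Phi(B,y)\subseteq\mathbb R^N$ to every $k\ge1$, $B\in\mathbb R^{k\times N}$ and $y\in\mathbb R^k$. Its graph is Borel for each $k$, and it has the following properties.

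- **(R1)** $\Phi(QB,Qy)=\Phi(B,y)$ for every orthogonal $Q\in\mathbb R^{k\times k}$.
- **(R2)** If $z\in\Phi(B,y)$ and $b\in\mathbb R^N$, then
$$z\in\Phi\left(\begin{bmatrix}B\\ b^\top\end{bmatrix},\begin{bmatrix}y\\ \langle b,z\rangle\end{bmatrix}\right).$$

The method is *$R$-bounded* if all its outputs have norm at most $R$.

Axiom (R2) says that a reconstruction is not overturned by a new measurement that agrees with it exactly. There are two main families of examples.

*Variational methods.* Let $\mathcal K\subseteq\mathbb R^N$ be closed and nonempty. Let $F:\mathcal K\times[0,\infty)\to(-\infty,\infty]$ be lower semicontinuous, and nondecreasing in its second argument. Set

$$\Phi(B,y)=\operatorname*{argmin}_{z\in\mathcal K}F(z,\|Bz-y\|).$$

We assume that the minimum is attained, as it is when $\mathcal K$ is compact. Axiom (R1) is clear. The extra measurement in (R2) leaves the objective unchanged at $z$ and cannot decrease it elsewhere, so (R2) holds. This family includes the penalized, square-root and constrained formulations with an arbitrary regularizer.

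*Fixed-point methods.* For a Borel map $D:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$, set

$$\Phi(B,y)=\big\{z:\ z=D\big(z,B^\top(y-Bz)\big)\big\}.$$

We assume that solutions exist. By Brouwer's theorem, they do when $D$ is continuous with bounded range. Both operations in Definition 2.1 leave $B^\top(y-Bz)$ unchanged, so the axioms hold.

The functions $F$ and $D$ may depend on $m$, $N$, the model class and the distribution of $A$. They may also depend on training data independent of $A$ and of the test signal, because our bounds are uniform over methods.

To measure stability we use

$$\omega_T(A,\eta)=\sup\big\{\|z-z'\|:\ z\in\Phi(A,y),\ z'\in\Phi(A,y'),\ \|y\|,\|y'\|\le T,\ \|y-y'\|\le\eta\big\}.$$

This is the largest artefact caused by a perturbation of norm $\eta$ within the data ball of radius $T$. We write $\operatorname{Lip}(A)$ for the global Lipschitz constant of $\Phi(A,\cdot)$, with $\operatorname{Lip}(A)=\infty$ if that map is not single-valued.

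## 3 Below the threshold: why accurate methods are typically unstable

### 3.1 Sparse vectors

Let $\mathcal X_{N,s}$ be the set of vectors in $\mathbb R^N$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Given $\varepsilon\in(0,1)$, we say that $\Phi$ *recovers $x$ from $B$* if some $z\in\Phi(B,Bx)$ satisfies $\|z-x\|\le1-\varepsilon$. This is a weak requirement, since the zero vector has error 1.

**Theorem 3.1 (Accuracy below the threshold forces instability).** For each $\varepsilon\in(0,1)$ there are $\theta,c>0$ with the following property. Consider any sequence of triples $(m,N,s)$ such that

$$m\to\infty,\qquad N/s\to\infty,\qquad m\le(2-\varepsilon)\,s\log(N/s),$$

and any sequence of residual-driven methods $\Phi$. Let $A$ be Gaussian, and let $x$ be uniform on $\mathcal X_{N,s}$ and independent of $A$.

(i) **(Large Lipschitz constants.)**
$$\mathbb P\Big(\Phi\text{ recovers }x\text{ from }A,\ \ \operatorname{Lip}(A)\le\min\{m^{1/5},(N/s)^c\}\Big)\to0.$$

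(ii) **(Large artefacts.)** If the methods are $R$-bounded for a fixed $R\ge1$, then
$$\mathbb P\Big(\Phi\text{ recovers }x\text{ from }A,\ \ \omega_3(A,m^{-1/2}\log m)\le\theta\Big)\to0.$$

(iii) **(Exponentially small perturbations.)** Let the methods be $R$-bounded as in (ii). Fix $n\ge1$, and let $A^-$ consist of the first $m-n$ rows of $A$. Let $\mathcal C$ be the event that $\Phi(A^-,\cdot)$ is single-valued and continuous, and that $\Phi$ recovers $x$ from $A^-$. There is $c'=c'(\varepsilon,R,n)>0$ such that
$$\limsup\ \mathbb P\Big(\mathcal C,\ \ \omega_3(A,e^{-c'm})\le\theta\Big)\le\frac1{n+1}.$$

Here $\|Ax\|\approx1$, and one measurement has size about $m^{-1/2}$. The whole perturbation in (ii) is therefore only a logarithmic factor larger than a single measurement. By rotation invariance, the theorem also holds for sparsity in any orthonormal basis.

**Remark 3.2 (Where the instability occurs).** The theorem concerns two nearby data vectors, neither of which need be a noiseless measurement of a sparse vector. This cannot be avoided. Consider least squares over $s$-sparse vectors of norm at most one, which is residual-driven. On the event in Proposition 4.2, each of its outputs satisfies $\|z-x\|\le2L_\varepsilon\|y-Ax\|$ for all $x\in\mathcal X_{N,s}$. A method can thus have a good error bound anchored at noiseless data, of the kind used in [11, §6], and still be unstable in the sense of Theorem 3.1.

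### 3.2 General model classes

**Theorem 3.3 (An entropy bound).** Let $\rho\in(0,1]$, $R\ge1$ and $\nu\in(0,1)$. There is $C_0=C_0(\rho,R,\nu)$ with the following property. Let $\mathcal M\subset\mathbb R^N$ consist of $K$ points of norm at most $1/2$, at pairwise distances at least $\rho$. Let $\Phi$ be an $R$-bounded residual-driven method, and let $A$ be Gaussian with $C_0\le m\le C_0^{-1}\log K$. Then the probability that both of the following hold is at most $\nu$:

- for every $v\in\mathcal M$, some $z\in\Phi(A,Av)$ satisfies $\|z-v\|\le\rho/4$;
- $\omega_4(A,m^{-1/2}\log m)\le\rho/100$.

The conclusion passes to any model class that contains $\mathcal M$. In particular, $\mathcal M$ may be the training set.

### 3.3 The mechanism

We outline the argument informally. Discard a few random combinations of the measurements, and follow the reconstruction $z$ as the data move from pure noise to $Ax$. If the method is stable and accurate, the *overlap* $\langle z,x\rangle$ rises from about zero in small steps. At some point it equals a small positive constant.

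By (R2), this same $z$ is an output for the matrix $A+\kappa wx^\top$ with slightly modified data. Here $w$ is a discarded direction and $\kappa$ is slightly larger than 1. Below the threshold, this matrix is statistically indistinguishable from a Gaussian matrix, so stability can be used for it too.

Given the data, the rows of $A$ have reduced variance in the direction $x$. Nonconvex methods can exploit this information, but the added term removes it. What remains is essentially one observation $x+m^{-1/2}g$ with $g$ standard Gaussian. For $m\le(2-\varepsilon)s\log(N/s)$, no bounded estimator obtains constant overlap from such an observation. This is a contradiction.

## 4 The threshold is sharp, and kernel awareness is not enough

**Proposition 4.1 (Stable recovery above the threshold).** For all $\varepsilon,\delta>0$ there are $\lambda,\mu>0$ such that the residual-driven method

$$\Phi(B,y)=\operatorname*{argmin}_{\|z\|\le1}\ \tfrac12\|Bz-y\|^2+\lambda\Big(s^{-1/2}\|z\|_{\ell^1}+\tfrac\mu2\|z\|^2\Big)$$

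has the following properties. For every matrix $B$, $\operatorname{Lip}(B)\le(4\lambda\mu)^{-1/2}$. If $N/s\to\infty$, $m\ge(2+\varepsilon)s\log(N/s)$ and $A$ is Gaussian, then $\mathbb P(\|\Phi(A,Ax)-x\|\le\delta)\to1$, uniformly over $s$-sparse unit vectors $x$.

**Proposition 4.2 (Stable decoders far below the threshold).** Let $\varepsilon>0$, $N/s\to\infty$ and $m\ge\varepsilon s\log(N/s)$. Put $L_\varepsilon=2e^{1+6/\varepsilon}$. With probability tending to one, a Gaussian matrix satisfies

$$\|x-x'\|\le L_\varepsilon\|A(x-x')\|\qquad\text{for all $s$-sparse }x,x'. \tag{4.1}$$

On this event there is an $L_\varepsilon$-Lipschitz map $\Psi_A:\mathbb R^m\to\mathbb R^N$ with $\Psi_A(Ax)=x$ for every $s$-sparse $x$.

Inequality (4.1) rules out, for pairs of sparse vectors, the mechanism of [11, Theorem 3.1]. Yet throughout the range

$$\varepsilon s\log(N/s)\le m\le(2-\varepsilon)s\log(N/s),$$

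every accurate residual-driven method is typically unstable. In this range the inverse problem admits stable decoders, and the instability comes from the form of the method.

## 5 Proofs of the main results

We first prove a bound for an arbitrary signal distribution, and then specialize it.

### 5.1 Preliminaries

Fix a residual-driven method $\Phi$. By the Jankov–von Neumann theorem [13], it has a universally measurable selection $\varphi(B,y)\in\Phi(B,y)$. The events defined through $\omega_T$ and $\operatorname{Lip}$ are also universally measurable. All $\sigma$-algebras are completed.

Let $\pi$ be a probability measure on the unit sphere of $\mathbb R^N$. Let $x,x'\sim\pi$ and $g\sim\mathcal N(0,I_N)$ be independent. Define

$$\chi(\gamma)=\mathbb E\,e^{\gamma\langle x,x'\rangle^2/2}-1,\qquad p(\gamma,\alpha)=\sup_Z\ \mathbb P(\langle Z,x\rangle\ge\alpha).$$

The supremum is over all $Z$ with $\|Z\|\le1$ that are measurable functions of $x+\gamma^{-1/2}g$ and of independent auxiliary randomness. Since noise can be added to the observation, $p$ is nondecreasing in $\gamma$. The supremum includes every $Z$ in the unit ball that is independent of $x$.

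In §5.1 and §5.2 we fix parameters

$$1\le n<m,\quad \kappa\in(1,2],\quad r_0\in(0,1],\quad \theta=\frac{r_0(\kappa-1)}{50},\quad 0<\eta\le\theta,\quad R\ge1,$$

and put

$$\gamma=\kappa^8m,\qquad\alpha=\frac{\theta}{2R\sqrt n},\qquad p=p(\gamma,\alpha). \tag{5.1}$$

The letter $C$ denotes constants depending only on $n,\kappa,r_0$.

Take a Gaussian matrix $A$, vectors $w_0,w_1,\ldots\sim\mathcal N(0,I_m/m)$ and signals $x=x_1,x_2,\ldots\sim\pi$, all independent. Set

$$A_j=A+\kappa\sum_{i=1}^jw_ix_i^\top,\qquad \Gamma=[\,Ax,\ w_0,\ w_1,\ldots,w_n\,]\in\mathbb R^{m\times(n+2)}.$$

Let $\Pi$ be the orthogonal projection onto $W=\operatorname{span}(w_1,\ldots,w_n)$. Let $V\in\mathbb R^{(m-n)\times m}$ be a measurable function of $w_1,\dots,w_n$ whose rows form an orthonormal basis of $W^\perp$. Finally, let

$$\mathcal F=\sigma(x,w_1,\ldots,w_n,VA,Vw_0).$$

We use three Gaussian estimates. First, $\mathbb P(\|w_1\|>\kappa)\le e^{-m(\kappa-1)^2/2}$. Second, the entries of $\Gamma$ are independent $\mathcal N(0,1/m)$. By the standard singular value bounds [9, Ch. 9], with probability at least $1-Ce^{-m/C}$,

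$$\tfrac12\|u\|\le\|\Gamma u\|\le2\|u\|\qquad\text{for all }u\in\mathbb R^{n+2}. \tag{5.2}$$

Third, let $(a,b,z)$ be $\mathcal F$-measurable with $a^2+b^2\le1$, and put $y=aAx+bw_0$. Given $\mathcal F$, the vector $\Pi(Az-y)$ is centred Gaussian with covariance $m^{-1}(\|z-ax\|^2+b^2)\Pi$. Moreover, $\|z-ax\|^2+b^2\le(\|z\|+1)^2$. The chi-squared tail bound gives

$$\mathbb P\big(\|\Pi(Az-y)\|>\beta(\|z\|+1)\big)\le2^{n/2}e^{-m\beta^2/4}\qquad(\beta>0). \tag{5.3}$$

**Lemma 5.1 (Restoring the discarded measurements).** If $0\le j\le n$ and $z\in\Phi(VA,Vy)$, then

$$z\in\Phi\Big(A_j,\ y+\Pi(Az-y)+\kappa\sum_{i=1}^j\langle x_i,z\rangle w_i\Big).$$

*Proof.* The displayed data vector is $y'=(I-\Pi)y+\Pi A_jz$. Complete $V$ to an orthogonal matrix $Q$ by adding rows $V'$. Since $VA_j=VA$,

$$QA_j=\begin{bmatrix}VA\\V'A_j\end{bmatrix},\qquad Qy'=\begin{bmatrix}Vy\\V'A_jz\end{bmatrix}.$$

Apply (R2) $n$ times, and then (R1). ∎

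**Lemma 5.2 (Recurrence).** For every universally measurable set $\mathcal G\subseteq\mathbb R^{m\times N}$,

$$\mathbb P(A\in\mathcal G,\ A_1\notin\mathcal G,\ldots,A_n\notin\mathcal G)\le\frac1{n+1}+n\Delta,\qquad\Delta:=\sqrt{\chi(\gamma)}+e^{-m(\kappa-1)^2/2}.$$

*Proof.* Let $\bar w$ have the law of $w_1$ conditioned on $\|w_1\|\le\kappa$. The density of $A+\kappa\bar wx^\top$ with respect to the law of $A$ is

$$B\mapsto\mathbb E\exp\big(m\kappa\,\bar w^\top Bx-m\kappa^2\|\bar w\|^2/2\big).$$

Its second moment is $\mathbb E\exp(m\kappa^2\langle\bar w,\bar w'\rangle\langle x,x'\rangle)$, where primes denote independent copies.

Write $\langle\bar w,\bar w'\rangle=\|\bar w\|\|\bar w'\|\zeta$. The variable $\zeta$ is independent of the two norms, and is distributed as one coordinate of a uniform unit vector in $\mathbb R^m$. Hence $\mathbb Ee^{t\zeta}\le e^{t^2/(2m)}$, and the second moment is at most

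$$\mathbb E\exp(\kappa^8m\langle x,x'\rangle^2/2)=1+\chi(\gamma).$$

By Cauchy–Schwarz, and after removing the conditioning, the laws of $A_1$ and $A$ are within $\Delta$ in total variation.

The sequence $(A_j)_{j\ge0}$ is a time-homogeneous Markov chain. Therefore the law of $A_j$ is within $j\Delta$ of that of $A$. Let

$$E_j=\{A_j\in\mathcal G,\ A_{j+1}\notin\mathcal G,\ldots,A_{j+n}\notin\mathcal G\}.$$

Then $\mathbb P(E_j)\ge\mathbb P(E_0)-j\Delta$. The events $E_0,\ldots,E_n$ are disjoint, so $1\ge(n+1)(\mathbb P(E_0)-n\Delta)$. ∎

Call $u=(a,b,t_1,\ldots,t_n)\in\mathbb R^{n+2}$ *admissible* if $|a/\kappa+t_1|\le\sqrt{a^2+b^2}$.

**Lemma 5.3 (The added term hides the signal).** Let $1\le j\le n$, and let $u$ be deterministic and admissible. For every universally measurable $Z$ with values in the unit ball,

$$\mathbb P\big(\langle Z(A_j,\Gamma u),x\rangle\ge\alpha\big)\le p+e^{-m(\kappa-1)^2/2}.$$

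*Proof.* The pair $(A_j,\Gamma u)$ is a function of $(A_1,\ aAx+bw_0+t_1w_1)$ and of the independent variables $(w_i,x_i)_{i\ge2}$. We treat the latter as auxiliary randomness.

Given $x$, the rows of $[A_1,\ aAx+bw_0+t_1w_1]$ are independent centred Gaussians with covariance

$$\frac1m\begin{bmatrix}I+\kappa^2xx^\top&(a+\kappa t_1)x\\(a+\kappa t_1)x^\top&a^2+b^2+t_1^2\end{bmatrix}.$$

Put $d=a/\kappa+t_1$ and $\sigma^2=a^2+b^2+t_1^2-d^2$. Admissibility gives $\sigma^2\ge0$. Let $G$ be a Gaussian matrix and $\xi,\xi'\sim\mathcal N(0,I_m/m)$, independent of each other and of $x$. Comparing covariances shows that

$$\big(x,\ A_1,\ aAx+bw_0+t_1w_1\big)\quad\text{and}\quad\big(x,\ G+\kappa\xi x^\top,\ d\xi+\sigma\xi'\big)$$

have the same law.

Condition on $\xi$ and $\xi'$. Then

$$G+\kappa\xi x^\top=\Big(I-\frac{\xi\xi^\top}{\|\xi\|^2}\Big)G+\kappa\xi U^\top,\qquad U=x+\frac{G^\top\xi}{\kappa\|\xi\|^2}.$$

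The first summand is independent of $(x,U)$. The vector $U-x$ is independent of $x$ and has law $\mathcal N(0,(m\kappa^2\|\xi\|^2)^{-1}I)$. If $\|\xi\|\le\kappa$, then $m\kappa^2\|\xi\|^2\le\gamma$, so the conditional probability is at most $p$. Adding $\mathbb P(\|\xi\|>\kappa)$ finishes the proof. ∎

### 5.2 A gap in the overlap

**Proposition 5.4 (Small positive overlaps are excluded).** Let $(a,b,z)$ be $\mathcal F$-measurable, and put $y=aAx+bw_0$. Let $E\in\mathcal F$ be an event on which

$$r_0^2\le a^2+b^2\le1,\qquad z\in\Phi(VA,Vy),\qquad\|z\|\le R,\qquad2\theta\le\langle z,x\rangle\le5\theta.$$

Then

$$\mathbb P\big(E,\ \omega_3(A,\eta)\le\theta\big)\le\frac1{n+1}+n\sqrt{\chi(\gamma)}+C\eta^{-(n+2)}\big(p+e^{-m/(CR^2)}\big).$$

*Proof.* We may set $(a,b,z)=0$ outside $E$. Let $\mathcal G=\{B:\omega_3(B,\eta)\le\theta\}$. Fix a deterministic $\eta/2$-net $\mathcal U$ of the ball of radius 2 in $\mathbb R^{n+2}$, with $|\mathcal U|\le C\eta^{-(n+2)}$. Consider five exceptional events.

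1. Inequality (5.2) fails.
2. $\|\Pi(Az-y)\|>\theta/2$. By (5.3) with $\beta=\theta/(4R)$, this has probability at most $Ce^{-m/(CR^2)}$.
3. $|\langle x_i,z\rangle|\ge\theta/\sqrt n$ for some $2\le i\le n$. The vectors $\pm z/R$ are independent of $x_i$, so this has probability at most $2np$.
4. $A\in\mathcal G$, but none of $A_1,\ldots,A_n$ lies in $\mathcal G$. Lemma 5.2 bounds this probability.
5. For some $1\le j\le n$ and some admissible $u^*\in\mathcal U$, the vector $z^*=\varphi(A_j,\Gamma u^*)$ satisfies $\|z^*\|\le2R$ and $\langle z^*,x\rangle\ge\theta$.

For event 5, apply Lemma 5.3 to $Z=(2R)^{-1}\varphi\,\mathbf 1_{\{\|\varphi\|\le2R\}}$. A union bound gives probability at most $n|\mathcal U|(p+e^{-m(\kappa-1)^2/2})$.

The five probabilities sum to at most the stated bound. It remains to show that one of these events occurs whenever $E$ holds and $A\in\mathcal G$.

Suppose that events 1–4 do not occur. Choose $1\le j\le n$ with $A_j\in\mathcal G$. By (5.2), we can write $\Pi(Az-y)=\sum_{i=1}^n\tau_iw_i$ with $\|\tau\|\le\theta$. Lemma 5.1 gives $z\in\Phi(A_j,\Gamma u)$, where

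$$u=(a,b,t),\qquad t_i=\tau_i+\kappa\langle x_i,z\rangle\mathbf 1_{\{i\le j\}}.$$

Here $\|t\|\le\theta+2\sqrt{26}\,\theta\le12\theta$. Since $\theta\le1/50$, we have $\|u\|\le1.24$.

Choose $u^*=(a^*,b^*,t^*)\in\mathcal U$ within $\eta/2$ of $u$. Then $r^*=\|(a^*,b^*)\|\ge r_0/2$, and

$$|t_1^*|\le12.5\,\theta=\frac{r_0(\kappa-1)}4\le r^*\Big(1-\frac1\kappa\Big).$$

Hence $|a^*/\kappa+t_1^*|\le r^*$, so $u^*$ is admissible.

By (5.2), the vectors $\Gamma u$ and $\Gamma u^*$ have norm at most 3 and lie within $\eta$ of each other. Since $A_j\in\mathcal G$, the vector $z^*=\varphi(A_j,\Gamma u^*)$ satisfies $\|z^*-z\|\le\theta$. Thus $\|z^*\|\le2R$ and $\langle z^*,x\rangle\ge\theta$, and event 5 occurs. ∎

**Proposition 5.5 (A stable and accurate method must cross the gap).** Let $\mathcal S$ be the event that

- (a) $\omega_3(A,\eta)\le\theta$;
- (b) $\|z\|\le R\max\{1,\|y\|/3\}$ for all $y\in\mathbb R^m$ and all $z\in\Phi(A,y)$;
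- (c) $\langle z,x\rangle\ge4\theta$ for some $r\in[r_0,1]$ and some $z\in\Phi(A,rAx)$.

Then

$$\mathbb P(\mathcal S)\le\frac1{n+1}+n\sqrt{\chi(\gamma)}+C\eta^{-(n+2)}\big(p+e^{-m\eta^2/(CR^2)}\big). \tag{5.4}$$

*Proof.* Choose grids of spacing at most $\eta/2$ for the radius $r\in[r_0,1]$ and the angle $\psi\in[0,\pi/2]$, including the endpoints. This gives at most $C\eta^{-2}$ points $q=(a,b)=(r\cos\psi,r\sin\psi)$. Put

$$y_q=aAx+bw_0,\qquad z_q=\varphi(VA,Vy_q).$$

Each $z_q$ is $\mathcal F$-measurable, and $z_q$ is independent of $x$ when $a=0$. By (5.2), (5.3) and the definition of $p$, the following statements hold outside an event of probability at most $C\eta^{-2}(p+e^{-m\eta^2/(CR^2)})$:

- inequality (5.2) holds, so that $\|y_q\|\le2$ for every $q$;
- $\|\Pi(Az_q-y_q)\|\le\eta(\|z_q\|+1)/(2R)$ for every $q$;
- if $a=0$ and $\|z_q\|\le R$, then $\langle z_q,x\rangle<2\theta$.

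Assume these statements and $\mathcal S$. By Lemma 5.1 with $j=0$, we have $z_q\in\Phi(A,y_q')$, where $y_q'=y_q+\Pi(Az_q-y_q)$.

If $\|z_q\|>R$, then (b) gives

$$\|z_q\|\le\frac R3\|y_q'\|\le\frac{2R}3+\frac\eta6(\|z_q\|+1)\le\frac{2+\eta}3\|z_q\|,$$

which is impossible. Hence $\|z_q\|\le R$ and $\|y_q'-y_q\|\le\eta$. By (a), $z_q$ lies within $\theta$ of every element of $\Phi(A,y_q)$.

If $q$ and $\tilde q$ have the same radius and adjacent angles, then $\|y_q-y_{\tilde q}\|\le\eta$. Therefore $\|z_q-z_{\tilde q}\|\le3\theta$.

Take $r$ as in (c), and a grid radius $r'$ within $\eta/2$ of it. Then $\|rAx-r'Ax\|\le\eta$, so $\langle z_q,x\rangle\ge2\theta$ at $q=(r',0)$. At $q=(0,r')$ the overlap is less than $2\theta$. Move along the arc from $(0,r')$ to $(r',0)$. The first grid point with overlap at least $2\theta$ has overlap at most $5\theta$.

We have shown that the $\mathcal F$-measurable event

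$$E=\{\text{some }q\text{ has }\|z_q\|\le R\text{ and }2\theta\le\langle z_q,x\rangle\le5\theta\}$$

occurs. On $E$, let $(a,b)$ be the first such $q$ in a fixed ordering, and let $z=z_q$. Proposition 5.4 now gives (5.4). ∎

### 5.3 Proof of Theorem 3.1

Write $\ell=\log(N/s)$.

**Lemma 5.6.** Let $\pi$ be uniform on $\mathcal X_{N,s}$. Fix $\delta\in(0,1)$, put $c_0=\delta^2/64$, and let $\gamma\le2(1-\delta)s\ell$.

- (i) $\chi(\gamma)\to0$ as $\ell\to\infty$, uniformly in $s$ and $\gamma$.
- (ii) If $\ell$ is large enough in terms of $\delta$, and $e^{-c_0\ell}\le\alpha\le1$, then $p(\gamma,\alpha)\le e^{-c_0\alpha^2s\ell}$.

*Proof.* By monotonicity we may take $\gamma=2(1-\delta)s\ell$.

(i) Let $k$ be the size of the intersection of the supports of $x$ and $x'$, so that $\mathbb Ek=se^{-\ell}$. Given $k$, we have $\langle x,x'\rangle=S_k/s$, where $S_k$ is a sum of $k$ independent signs. Thus $\gamma\langle x,x'\rangle^2/2=\lambda S_k^2$ with $\lambda=(1-\delta)\ell/s$.

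If $k\le s/(4\ell)$, then $2\lambda k\le1/2$. Comparison with a Gaussian variable gives

$$\mathbb E[e^{\lambda S_k^2}\mid k]\le(1-2\lambda k)^{-1/2}\le1+2\lambda k.$$

For an integer $i$ with $s/(4\ell)<i\le s$, we have $\lambda S_i^2\le(1-\delta)\ell i$ and

$$\mathbb P(k=i)\le\binom si(s/N)^i\le(4e\ell e^{-\ell})^i.$$

Consequently,

$$\chi(\gamma)\le2\ell e^{-\ell}+\sum_{i\ge1}(4e\ell e^{-\delta\ell})^i\to0.$$

(ii) Generate $x$ from a uniform list of distinct indices $i_1,\ldots,i_s$ and independent signs. Given an estimator $Z$ with $\|Z\|\le1$, set

$$I=\{i:|Z_i|\ge\alpha/(2\sqrt s)\},\qquad H=4/\alpha^2,\qquad k=\lceil s/H\rceil.$$

Then $|I|\le Hs$. The coordinates outside $I$ contribute at most $\alpha/2$ to $\langle Z,x\rangle$. By Cauchy–Schwarz, $\langle Z,x\rangle\ge\alpha$ therefore implies that $I$ contains at least $k$ of the indices $i_1,\dots,i_s$.

Fix $T\subseteq\{1,\ldots,s\}$ with $|T|=k$. Let $F_T$ be the event that $i_l\in I$ for all $l\in T$, and let $x_T$ be the part of $x$ on those indices. Let $\mathbb P_0$ be the law under which the estimator observes $x-x_T+\gamma^{-1/2}g$ instead.

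Under $\mathbb P_0$, condition on the other indices, the signs, the noise and the auxiliary randomness. This fixes $I$, while $(i_l)_{l\in T}$ is still uniform among the unused indices. For $N\ge2s$ it follows that

$$\mathbb P_0(F_T)\le\Big(\frac{Hs}{N-s}\Big)^k\le(2He^{-\ell})^k.$$

Let $\mathcal L$ be the likelihood ratio between the two joint laws of signal and observation. Since $\gamma\|x_T\|^2/2=(1-\delta)\ell k$,

$$\mathbb E_0\mathcal L^q=\exp\big(q(q-1)(1-\delta)\ell k\big).$$

Apply Hölder's inequality with $q=1+\delta/2$, and use $1/q\ge1-\delta/2$:

$$\mathbb P(F_T)\le\exp\Big((q-1)k\Big[(1-\delta)\ell-\frac{\ell-\log(2H)}q\Big]\Big)\le\exp\Big(-k\Big[\frac{\delta^2\ell}4-\log(2H)\Big]\Big).$$

There are $\binom sk\le(eH)^k$ choices of $T$. For large $\ell$,

$$\log(2eH^2)\le\log(32e)+4c_0\ell\le\delta^2\ell/8.$$

Hence $p(\gamma,\alpha)\le e^{-k\delta^2\ell/8}\le e^{-\delta^2\alpha^2s\ell/32}$, which implies the claim. ∎

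*Proof of Theorem 3.1.* Let $\pi$ be uniform on $\mathcal X_{N,s}$. Set

$$\delta=\frac\varepsilon4,\qquad\kappa=\Big(\frac{2-\varepsilon/2}{2-\varepsilon}\Big)^{1/8},\qquad r_0=1,\qquad\theta=\frac{\kappa-1}{50},\qquad c=\frac{c_0}2.$$

Then $\gamma=\kappa^8m\le2(1-\delta)s\ell$, so $\chi(\gamma)\to0$. Also $\kappa-1\le\kappa^8-1\le\varepsilon/2$. Thus $\|z-x\|\le1-\varepsilon$ implies $\langle z,x\rangle\ge\varepsilon\ge4\theta$, and recovery implies condition (c) of Proposition 5.5.

Fix $n$. If $R\le7e^{c\ell}$, then the number $\alpha$ in (5.1) eventually exceeds $e^{-c_0\ell}$. Since $s\ell\ge m/2$, Lemma 5.6 gives

$$p\le e^{-m/(CR^2)}, \tag{5.5}$$

where $C$ depends only on $n$ and $\varepsilon$.

(i) Let $L=\min\{m^{1/5},e^{c\ell}\}$, $\eta=\theta/L$ and $R=7L$. Suppose that the event in (i) occurs and that $\|Ax\|\le2$. The latter has probability tending to one. Condition (a) holds because $\operatorname{Lip}(A)\le L$. Condition (b) holds because

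$$\|\Phi(A,y)\|\le2+L(\|y\|+2)\le7L\max\{1,\|y\|/3\}.$$

We have $m\eta^2/R^2\ge\theta^2m^{1/5}/49$ and $\eta^{-1}\le m^{1/5}/\theta$. By (5.4) and (5.5), the probability in (i) has limit superior at most $1/(n+1)$. Since $n$ is arbitrary, it tends to zero.

(ii) Take $\eta=m^{-1/2}\log m$, which is eventually at most $\theta$. Condition (b) holds by $R$-boundedness. The last term of (5.4) is at most $Cm^{(n+2)/2}e^{-(\log m)^2/(CR^2)}$, which tends to zero. Again $n$ is arbitrary.

(iii) Complete $V$ to an orthogonal matrix $Q$, measurably in $w_1,\ldots,w_n$. Then $QA$ is Gaussian and independent of $x$, and its first $m-n$ rows are $VA$. By (R1), $\omega_3(QA,\eta)=\omega_3(A,\eta)$. We may therefore replace $A^-$ by $VA$ without changing the probability in (iii). With this replacement, $\mathcal C\in\mathcal F$.

On $\mathcal C$, the path

$$z(\psi)=\Phi\big(VA,\ V(\cos\psi\,Ax+\sin\psi\,w_0)\big),\qquad0\le\psi\le\pi/2,$$

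is continuous, and $\langle z(0),x\rangle\ge4\theta$. Its endpoint is $\varphi(VA,Vw_0)$, which is independent of $x$. The endpoint thus has overlap less than $2\theta$ outside an event of probability at most $p$.

Let $E\in\mathcal F$ be the event that $\mathcal C$ holds and $\langle z(\psi),x\rangle=2\theta$ for some $\psi$. By the intermediate value theorem, $\mathbb P(\mathcal C\setminus E)\le p$. Apply Proposition 5.4 with the least such $\psi$, taking $(a,b,z)=(\cos\psi,\sin\psi,z(\psi))$. With (5.5), this yields

$$\mathbb P\big(\mathcal C,\ \omega_3(A,\eta)\le\theta\big)\le\frac1{n+1}+o(1)+C\eta^{-(n+2)}e^{-m/(CR^2)}.$$

Take $\eta=e^{-c'm}$ with $c'=1/(2(n+2)CR^2)$. ∎

### 5.4 Proof of Theorem 3.3

We first construct a distribution on $\mathcal M$ that is not concentrated in any one direction about its mean. We may assume $K\ge4$. Put $\lambda=\log K$, and let $v_0\in\mathbb R^N$ maximize

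$$f(\xi)=\log\sum_{v\in\mathcal M}e^{\lambda\langle\xi,v\rangle}-\frac\lambda2\|\xi\|^2.$$

Let $\mu$ be the probability measure on $\mathcal M$ with weights proportional to $e^{\lambda\langle v_0,v\rangle}$. The equation $\nabla f(v_0)=0$ says that $v_0$ is the mean of $\mu$. Hence $\|v_0\|\le1/2$, and every atom of $\mu$ has mass at most $e^{\lambda/2}/K\le1/2$.

For every $\xi$,

$$\log\mathbb E_\mu e^{\lambda\langle\xi,v-v_0\rangle}=f(v_0+\xi)-f(v_0)+\frac\lambda2\|\xi\|^2\le\frac\lambda2\|\xi\|^2.$$

Chernoff's bound gives $\mu(\langle\xi,v-v_0\rangle\ge t)\le e^{-\lambda t^2/2}$ for $\|\xi\|\le1$ and $t\ge0$.

Set $r_0=\rho/2$. At most one point of $\mathcal M$ lies at distance less than $r_0$ from $v_0$. Condition $\mu$ on the remaining points, and let $\pi$ be the law of $x=(v-v_0)/\|v-v_0\|$. With $\Lambda=r_0^2\log K$, we obtain

$$\mathbb P(\langle\xi,x\rangle\ge t)\le2e^{-\Lambda t^2/2}\qquad(\|\xi\|\le1,\ t\ge0). \tag{5.6}$$

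For $\gamma<\Lambda$ this implies

$$\chi(\gamma)\le\frac{4\gamma}{\Lambda-\gamma},\qquad p(\gamma,\alpha)^2\le2e^{\gamma-\Lambda\alpha^2/2}. \tag{5.7}$$

The first bound follows from $\chi(\gamma)=\int_0^\infty\gamma te^{\gamma t^2/2}\,\mathbb P(|\langle x,x'\rangle|\ge t)\,dt$. For the second, compare the laws of $(x,x+\gamma^{-1/2}g)$ and $(x,\gamma^{-1/2}g)$. The likelihood ratio has second moment $e^\gamma$ under the latter law. Under that law the estimator is independent of $x$, so (5.6) and Cauchy–Schwarz give the bound.

Now consider $\tilde\Phi(B,y)=\Phi(B,y+Bv_0)-v_0$. This method is residual-driven and $(R+1)$-bounded. We apply Proposition 5.5 to it with $\kappa=2$, $\theta=\rho/100$, $\eta=m^{-1/2}\log m$, and $R+1$ in place of $R$.

Suppose that the two properties in Theorem 3.3 hold and that $\|Av_0\|\le1$. The latter fails with probability at most $e^{-m/2}$. Then conditions (a) and (b) hold for $\tilde\Phi$.

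For (c), write $v-v_0=rx$ with $r\in[r_0,1]$. Some element of $\tilde\Phi(A,rAx)$ lies within $\rho/4$ of $rx$. Its overlap with $x$ is at least $\rho/4\ge4\theta$. The probability in the theorem is therefore at most $e^{-m/2}$ plus the right-hand side of (5.4).

Choose $n$ with $1/(n+1)\le\nu/2$. This fixes $\alpha$ in terms of $\rho,R,\nu$. We have $\gamma=256m$ and $\Lambda\ge r_0^2C_0m$. For large $C_0$, (5.7) gives $n\sqrt{\chi(\gamma)}\le\nu/4$ and $p\le e^{-m}$. Increasing $C_0$ if necessary, the condition $m\ge C_0$ ensures that $\eta\le\theta$ and that the remaining terms sum to at most $\nu/4$. ∎

### 5.5 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Let $J(z)=\lambda(s^{-1/2}\|z\|_{\ell^1}+\frac\mu2\|z\|^2)$. Let $z,z'$ be the outputs for data $y,y'$, and put $h=z-z'$. The optimality conditions and strong convexity give

$$\lambda\mu\|h\|^2\le\langle y-y'-Bh,Bh\rangle\le\tfrac14\|y-y'\|^2.$$

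This is the Lipschitz bound.

For accuracy we follow the descent cone argument of [5]. Let $\mathcal D$ be the cone generated by $\{h:J(x+h)\le J(x)\}$. Let $w=\mathbb E\sup\{\langle g,h\rangle:h\in\mathcal D,\ \|h\|=1\}$ be its Gaussian width.

Put $\tau=\sqrt{2\ell}$, where $\ell=\log(N/s)$. Define $v=\tau(\operatorname{sign}x+\mu\sqrt s\,x)$ on the support of $x$. Off the support, let $v_i$ be the projection of $g_i$ onto $[-\tau,\tau]$. Then $v$ is a positive multiple of a subgradient of $J$ at $x$, so $\langle v,h\rangle\le0$ on $\mathcal D$. Therefore

$$w^2\le\mathbb E\|g-v\|^2\le s+\tau^2s(1+\mu)^2+Ne^{-\tau^2/2}=2s+2(1+\mu)^2s\ell.$$

Choose $\mu$ with $2(1+\mu)^2<2+\varepsilon$. Gordon's theorem [9, Ch. 9] states that, with probability at least $1-e^{-t^2/2}$,

$$\sqrt m\,\|Ah\|\ge(\sqrt{m-1}-w-t)\|h\|\qquad\text{for all }h\in\mathcal D.$$

Hence there is $c_1=c_1(\varepsilon)>0$ such that $\|Ah\|\ge c_1\|h\|$ on $\mathcal D$, with probability tending to one.

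Let $h=\Phi(A,Ax)-x$. The function $J$ has a subgradient at $x$ of norm at most $\lambda(1+\mu)$. By optimality,

$$\tfrac12\|Ah\|^2\le J(x)-J(x+h)\le\lambda(1+\mu)\|h\|.$$

Thus $h\in\mathcal D$ and $\|h\|\le2\lambda(1+\mu)/c_1^2$. Choose $\lambda$ so that this is at most $\delta$. ∎

*Proof of Proposition 4.2.* We use the following bound [12, Prop. 10.4]. If $G$ is a $k\times m$ matrix with independent standard normal entries, $m-k\ge4$ and $t\ge1$, then

$$\mathbb P\Big(\|G^\dagger\|\ge\frac{e\sqrt m}{m-k+1}\,t\Big)\le t^{-(m-k+1)}.$$

Take $k=2s$ and $t=e^{6/\varepsilon}$. Eventually $m\ge8s$. Any fixed set of $2s$ columns of $A$ then has smallest singular value at least $1/L_\varepsilon$, except with probability at most $t^{-m/2}\le e^{-3s\ell}$.

There are at most $e^{2s(\ell+1)}$ such sets. So (4.1) fails with probability at most $e^{-s(\ell-2)}$, which tends to zero. When (4.1) holds, the map $Ax\mapsto x$ is well defined and $L_\varepsilon$-Lipschitz on the measurements of $s$-sparse vectors. Kirszbraun's theorem [14] extends it to $\mathbb R^m$ with the same constant. ∎
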